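# Removing the Width Factor from the All-Layer Margin Bound for Smooth Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Using the all-layer margin, Wei and Ma bounded the test error of a smooth deep network by its Jacobian norms, hidden layer norms and margins on the training data. Their bound charges $\sqrt d\,\|W_i-A_i\|_F$ for a weight matrix $W_i$ of width $d$, where $A_i$ is an arbitrary reference matrix. We show, under the same assumptions and with the same data-dependent quantities, that $\sqrt d$ can be replaced by a factor involving neither the width nor the margin. The resulting sample complexity is polylogarithmic in width and quadratic in the inverse margin. It holds at every depth and contains no product of weight norms. A three-layer construction shows that the new factor is necessary up to subpolynomial terms. The proof replaces operator norm covers by an encoding of the weights in a tensor product space, which is then learned by matrix multiplicative weights.

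## 1 Introduction

A linear classifier with margin $\gamma$ on unit-norm inputs, lying within distance $B$ of a fixed reference vector, generalizes from roughly $B^2/\gamma^2$ examples in any dimension. Wei and Ma [1] found a counterpart for deep networks by studying simultaneous perturbations of all layers. Their main theorem for neural networks [1, Theorem 3.1] is governed by a quantity $R$ that plays the role of $B/\gamma$. It aggregates the Frobenius distance of each layer from its reference, multiplied by the sensitivity of the network to that layer on the training data. Ignoring logarithms, the fastest form of their bound is

$$\text{Test error}\ \lesssim\ \frac{d\,R^2}{n}.\tag{1.1}$$

The width $d$ enters because the weight matrices are covered in operator norm. Better covers cannot remove it, since even rank-one matrices have entropy of order $d$ in that norm.

The sensitivity in [1] is a sum of three parts. One measures the effect on the margin, one the curvature of the activation, and one the relative change in hidden layer and Jacobian norms. Let $\rho,\nu\le R$ be the analogues of $R$ built from the second and third parts. Neither involves the margin. We prove

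$$\text{Test error}\ \lesssim\ \frac{R^2+\min\{R\rho\sqrt d,\ R^2\rho^2\}+\min\{d,R^2\}\,\nu^2}{n}.\tag{1.2}$$

Theorem 3.1 gives the formal statement. Our contributions are as follows.

1. **No polynomial dependence on width.** The numerator in (1.2) is at most $R^2(1+\rho^2+\nu^2)$. The references and the depth are arbitrary, and nothing is assumed about the network away from the training points.

2. **An improvement at every width.** The numerator is also at most $2R^2+d(\rho^2+\nu^2)$. Thus (1.2) is never worse than (1.1), and the width no longer multiplies the inverse margin.

3. **A lower bound.** The middle term of (1.2) is needed, up to subpolynomial factors, whenever it lies between $R^2$ and the parameter count $d^2$ (Theorem 4.1). In particular, deleting $d$ from (1.1) without compensation gives a false statement.

### 1.1 Additional Related Work

The closest results besides [1] are the Jacobian-based bounds of Nagarajan and Kolter [2] and Wei and Ma [3]. The first is polynomial in width. The second, like the bound of Bartlett et al. [4], uses a $(2,1)$-norm, which can exceed the Frobenius norm by $\sqrt d$.

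Golowich et al. [5] avoid the width at the price of a product of Frobenius norms. Hsu et al. [6] and, most recently, Shamir [7] reduce this to a product of operator norms times a polynomial in the stable ranks. These two bounds cover ReLU, which ours does not. However, their sample complexity is quartic in the inverse margin, and they do not allow reference matrices. Shamir notes that his proof does not readily extend to them.

With reference matrices, Daniely and Granot [8] treat smooth networks of constant depth and bounded operator norms, with sample complexity linear in $d$. Bounds with at most logarithmic width dependence are known for one hidden layer [9, 10, 11]. Magen and Shamir [10] show that no size-independent bound is possible if the first layer is followed by an arbitrary Lipschitz function.

Several of our tools come from quantum information, although the proofs use only real linear algebra. Describing a state by a short list of corrections is due to Aaronson [12], and we use the multiplicative weights version of Aaronson et al. [13]. Applying a matrix by swapping with copies of a state is the idea of Lloyd et al. [14]. Lemma 2.4 is in the spirit of the removal of a short witness by Marriott and Watrous [15]. We also use low-rank truncation as in Arora et al. [16], and the layerwise perturbation analysis of [1, 3].

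### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The symbol $\lesssim$ hides universal constants only. The sample consists of $n$ independent draws from $P$, and $P_n$ is its empirical distribution. We write $Pf$ and $P_nf$ for expectations, and $\operatorname{err}(W)$ for the test classification error. Ratios of vectors are taken coordinatewise. We make the usual measurability assumptions for symmetrization.

## 2 Warmup: Generalization from Encodings of the Weights

A cover assigns to each hypothesis one of $D$ labels and costs $\log D$ samples. We instead assign a unit vector in a $D$-dimensional space. This costs nearly the same, provided the vector is inspected only in the following way.

**Definition 2.1.** Let $\mathcal H$ be a Euclidean space, $\Psi\in\mathcal H$ a unit vector, and $Z$ a symmetric operator on $\mathcal H$. A number $\mu$ is a *$\Psi$-median* of $Z$ if the spectral projections of $Z$ satisfy
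$$\|\mathbf 1[Z\le\mu]\Psi\|^2\ge\tfrac13\qquad\text{and}\qquad\|\mathbf 1[Z\ge\mu]\Psi\|^2\ge\tfrac13 .$$
A *test* is a deterministic procedure that adaptively names symmetric operators, receives a number for each, and outputs a bit. A run is *$\Psi$-valid* if every reply is a $\Psi$-median of the operator named.

**Lemma 2.2.** Assign to each hypothesis $V$ a unit vector $\Psi_V$ in a fixed space of dimension $D\ge2$, and two $\{0,1\}$-valued losses $\ell_V,\bar\ell_V$. Suppose each example $(x,y)$ has a test with at most $T$ queries such that, for every $V$, every $\Psi_V$-valid run outputs a bit in $[\ell_V(x,y),\bar\ell_V(x,y)]$. Then with probability at least $1-\delta$, all $V$ satisfy
$$P\ell_V-4P_n\bar\ell_V\ \lesssim\ \frac{\log D\cdot\log(2nT\log 2D)+\log(2/\delta)}{n}.$$

The next lemma supplies the vectors. It gives one fixed operator that acts approximately as whichever matrix has been encoded. Throughout, $m=\lceil\log_2(3d)\rceil$.

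**Lemma 2.3 (Encoding Lemma).** Fix $b,\sigma,\eta>0$ and positive integers $k,d',d''\le d$. There are a Euclidean space $\mathcal H$ with
$$1\le\log\dim\mathcal H\lesssim\Big(1+\frac{b^2}{\sigma^2}+\frac{kb^2}{\eta^2}\Big)\log^4(2d)$$
and an operator $\hat\Delta:\mathbb R^{d'}\otimes\mathcal H\to\mathbb R^{d''}\otimes\mathcal H$ with the following property. Every $\Delta\in\mathbb R^{d''\times d'}$ of rank at most $k$ with $\|\Delta\|_F\le b$ has a unit vector $\Psi\in\mathcal H$ and subspaces $\operatorname{span}\Psi=\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$, called levels, such that $E=\hat\Delta-\Delta\otimes I$ satisfies:

- **(a)** $E$ maps $\mathbb R^{d'}\otimes\mathcal H_j$ into $\mathbb R^{d''}\otimes\mathcal H_{j+1}$, and $E^\top$ likewise raises the level by at most one.
- **(b)** If $\Pi$ projects onto $\mathcal H_{2m}$, then $E^\circ=(I\otimes\Pi)E(I\otimes\Pi)$ has norm at most $\eta$.
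- **(c)** For all $g,h$, both $\|(g^\top\otimes I)E(h\otimes\Psi)\|$ and $\|(h^\top\otimes I)E^\top(g\otimes\Psi)\|$ are at most $\sigma\|g\|\|h\|$.

For comparison, Gaussian weight noise of size $\sigma$ in each fixed direction has operator norm about $\sigma\sqrt d$. The lemma replaces $d$ by the rank $k$, although the row and column spaces of $\Delta$ are unknown.

We must also detect large Jacobians at test points. For an operator $\hat M:\mathbb R^{d'}\otimes\mathcal H\to\mathbb R^{d''}\otimes\mathcal H$ with $d'\le d$, define
$$Z(\hat M)=\Big(\sum_{j=1}^{d'}(e_j^\top\otimes I)(\hat M^\top\hat M)^m(e_j\otimes I)\Big)^{1/(2m)} .$$

**Lemma 2.4.** Let $M$ be a matrix and $M^\circ$ an operator with $\|M^\circ-M\otimes I\|\le\theta$. Suppose that $(\hat M^\top\hat M)^m$ agrees with $(M^{\circ\top}M^\circ)^m$ on $\mathbb R^{d'}\otimes\Psi$, and that $\hat M^\top$ agrees with $M^{\circ\top}$ on $\mathbb R^{d''}\otimes\Psi$. Then every $\Psi$-median $\mu$ of $Z(\hat M)$ satisfies
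$$\mu\le2(\|M\|+\theta),\qquad\|M\|\le4\mu+2\theta .$$

The three lemmas are proved in Appendix A.

## 3 Generalization Guarantees for Smooth Networks

A network $W=(W_1,\dots,W_r)$ has $L=2r-1$ layers, all of dimension at most $d$, as is the input. With $\phi$ applied coordinatewise, it computes
$$\xi_0=x,\qquad\xi_{2i-1}=W_i\xi_{2i-2},\qquad\xi_{2l}=\phi(\xi_{2l-1}).$$
Assume that $\phi'$ is $\kappa'_\phi$-Lipschitz. At an example $(x,y)$, let $\gamma=\max\{0,(\xi_L)_y-\max_{y'\ne y}(\xi_L)_{y'}\}$ and $s_l=\|\xi_{2l}\|$. Let $K_{v,u}=\|\partial\xi_v/\partial\xi_u\|$ for $u\le v$, so that $K_{u,u}=1$. Define
$$Q_j=\sum_{0\le u<j\le v\le L}\frac{K_{v,j}K_{j-1,u}}{K_{v,u}},\qquad\lambda_i=\frac{s_{i-1}K_{L,2i-1}}{\gamma},$$
$$\chi_i=\kappa'_\phi s_{i-1}\sum_{l=i}^{r-1}K_{2l-1,2i-1}Q_{2l},\qquad\tau_i=Q_{2i-1}+\sum_{l=i}^{r-1}\frac{s_{i-1}K_{2l,2i-1}}{s_l}.$$
All of these are set to $+\infty$ if any denominator vanishes. Put $\kappa_i=\lambda_i+\chi_i+\tau_i$. This only regroups the sums in [1]: $\kappa_i$ is exactly their $\kappa^{\rm NN}_{(i)}$, and $\chi_i+\tau_i$ is their secondary term $\psi_{(i)}$.

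Given references $A_1,\dots,A_r$, set $b_i=\|W_i-A_i\|_F+1/(nd)$. For $q\ge1$ and functions $f=(f_1,\dots,f_r)$, write
$$[f]_q=\Big(\sum_i\big(b_i\|f_i\|_{L_q(P_n)}\big)^{2/3}\Big)^{3/2},\qquad R=[\kappa]_q,\quad\rho=[\chi]_q,\quad\nu=[\tau]_q .$$
Finally, let $\Lambda=\log^4(2d)\log(2nd)$ and
$$\mathcal C(R,\rho,\nu)=R^2+\min\{R\rho\sqrt d,\ R^2\rho^2\}+\min\{d,R^2\}\,\nu^2 .$$

**Theorem 3.1.** Fix the references $A_1,\dots,A_r$. With probability at least $1-\delta$, every network $W$ with training error $0$ satisfies, for all $q\in[1,\infty)$ and $t\in(0,1]$,
$$\operatorname{err}(W)\ \lesssim\ t^q+\frac{\Lambda}{n}\,\mathcal C\Big(\frac Rt,\frac\rho t,\frac\nu t\Big)+\zeta,$$
where $\zeta=\big(r\Lambda+\sum_i\log(1+b_i)+\log(2/\delta)\big)/n$.

Taking $t=1/2$ and $q\to\infty$ gives (1.2), with maxima over the sample in place of $L_q$ norms. For finite $q$, use $\mathcal C\le R^2(1+\rho^2+\nu^2)$ or $\mathcal C\le2R^2+d(\rho^2+\nu^2)$, and choose $t$ to balance the terms. This gives both
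$$\operatorname{err}(W)\lesssim\Big(\frac{\Lambda R^2}{n}\Big)^{\frac q{q+2}}+\Big(\frac{\Lambda R^2(\rho^2+\nu^2)}{n}\Big)^{\frac q{q+4}}+\zeta\tag{3.1}$$
and
$$\operatorname{err}(W)\lesssim\Big(\frac{\Lambda\,(R^2+d\rho^2+d\nu^2)}{n}\Big)^{\frac q{q+2}}+\zeta .\tag{3.2}$$
If the balancing value of $t$ exceeds $1$, these bounds are trivial.

**Outline of the proof.** The full proof is in Appendix B. We truncate each $W_i-A_i$ to rank about $\min\{d,R^2\}$ and encode it by Lemma 2.3. For a given input, a test moves through the layers, estimates each preactivation coordinate, and replaces the activation by a tangent map.

Euclidean accuracy would be too expensive, but the tangent error at displacement $z$ is at most $\frac12\kappa'_\phi\|z\|_\infty\|z\|$. The encoding makes the first norm small. We control the second by expanding at the preactivation of another network in the Frobenius ball. Lemma 2.4 transfers Jacobian bounds between any two networks that fit the same replies. It follows that if one of them is stable and correct, the other is correct too.

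**Comparison to existing bounds.** In our notation, the Frobenius form of [1, Theorem 3.1] has main term
$$q\log^2n\,\big(dR^2\log d/n\big)^{q/(q+2)}.$$
Since $\rho,\nu\le R$, (3.2) recovers it up to logarithmic factors.

To see the gain, take constant depth, Jacobian norms and $\kappa'_\phi$ of order one, and Frobenius distances at most $B$, where $B\ge1$. The sufficient sample sizes, without logarithms, are as follows.

| Input and hidden norms | Margin | Wei and Ma [1] | Theorem 3.1 |
|---|---|---|---|
| order $1$ | $\gamma\le1$ | $dB^2/\gamma^2$ | $B^2/\gamma^2+\min\{B^4/\gamma^2,\ dB^2\}$ |
| order $\sqrt d$ | order $1$ | $d^2B^2$ | $d^{3/2}B^2$ |

In the first row, Shamir's bound [7] is $B^4/\gamma^4$, and it requires zero references and bounded operator norms. The theorem in [1] also permits an entrywise $\ell_1$ distance. That option and the $(2,1)$-norm bound of [3] can be smaller than ours when $W_i-A_i$ is sparse, and we do not claim to dominate them.

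## 4 Lower Bounds for Three-Layer Networks

The term $R^2$ is already needed for linear classifiers. The next theorem shows that its interaction with the curvature is needed as well.

**Theorem 4.1.** Let $1\le\rho_0\le R_0$ and $M_0=\min\{R_0\rho_0\sqrt d,\ R_0^2\rho_0^2\}$, and suppose $R_0^2\le M_0\le d^2$. For sufficiently large $M_0$, there exist an activation with $\kappa'_\phi\lesssim1$, references $A_1,A_2,A_3$ of dimensions at most $d$, and a set of $M\ge M_0^{1-o(1)}$ inputs with the following property. Every binary labeling of the set is realized by a network that has
$$R\lesssim R_0,\qquad\rho+\nu\lesssim\rho_0$$
for every $q$ and every sample from the labeled set. Here $o(1)\to0$ as $M_0\to\infty$.

Put the uniform distribution on these inputs and choose the labeling at random. With $n\le M/2$ examples, at least half the labels are unseen, so every learning algorithm has expected error at least $1/4$.

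For $d\ge R_0^2\rho_0^2$, this shows that the width-free sample complexity $R^2(1+\rho+\nu)^2$ is optimal as a function of $R$ and $\rho+\nu$, up to subpolynomial factors. Taking $R_0=\rho_0=d^{1/4}$ shows that $\sqrt d$ in [1, Theorem 3.1] cannot simply be replaced by $d^{a}$ with $a<1/4$.

The proof is in Appendix C. Its activation depends on the parameters, so it constrains bounds that use $\phi$ only through $\kappa'_\phi$ and the data-dependent quantities, as ours and that of [1] do.

## 5 Conclusion

The data-dependent quantities arising from the all-layer margin control generalization with only polylogarithmic dependence on width, at any depth and around any reference. The price is a margin-free factor, which is necessary in general. We have not determined whether the last term of $\mathcal C$ is needed when $\nu\gg\rho$. We also leave open whether the adversarially robust bound of [1] admits the same improvement.

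## A Missing Proofs for Section 2

### A.1 Proof of Lemma 2.2

**Claim A.1.** For any $2n$ tests with at most $T$ queries each, there is a set $\mathcal V\subseteq\{0,1\}^{2n}$ with
$$\log|\mathcal V|\le\Gamma:=22\log D\cdot\log\big(1+2nT\lceil\log_2D\rceil\big)$$
such that, for every unit vector $\Psi$, some element of $\mathcal V$ lists the outputs of $\Psi$-valid runs of the tests.

*Proof.* We first reduce to yes/no questions about projections. Call an answer about $\Pi$ *wrong* if it is "yes" while $\|\Pi\Psi\|^2<1/3$, or "no" while $\|\Pi\Psi\|^2>2/3$.

Let a queried operator $Z$ have distinct eigenvalues $\mu_1<\dots<\mu_w$. Put $\Pi_j=\mathbf 1[Z\le\mu_j]$ and $\Pi_0=0$. Assign "no" to $\Pi_0$ and "yes" to $\Pi_w=I$. Binary search uses at most $\lceil\log_2D\rceil$ questions to find $j$ with "no" for $\Pi_{j-1}$ and "yes" for $\Pi_j$. We reply $\mu_j$, which is a $\Psi$-median if no answer was wrong.

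Start with the operator $S=0$ and run all the tests, answering "yes" exactly when $\operatorname{tr}(\Pi e^S)\ge\frac12\operatorname{tr}e^S$. If some answer is wrong, take the first one. Let $\Pi'=\Pi$ if it was "no", and $\Pi'=I-\Pi$ otherwise. Then
$$\langle\Psi,\Pi'\Psi\rangle>\tfrac23,\qquad\operatorname{tr}(\Pi'e^S)\le\tfrac12\operatorname{tr}e^S .$$
Replace $S$ by $S+\Pi'$ and restart all the tests.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Since $e^{\Pi'}=I+(e-1)\Pi'$, an update multiplies $\operatorname{tr}e^S$ by at most $(1+e)/2$. After $u$ updates,
$$e^{2u/3}\le e^{\langle\Psi,S\Psi\rangle}\le\operatorname{tr}e^S\le D\Big(\frac{1+e}2\Big)^u,$$
so $u\le22\log D$. The process therefore ends with valid runs. Their outputs are determined by the list of positions of the corrected answers, and there are at most $e^\Gamma$ such lists. ∎

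To prove the lemma, let $u=18(\Gamma+\log(2/\delta))$, and suppose some $V$ has $P\ell_V>4P_n\bar\ell_V+2u/n$. Then $nP\ell_V\ge8$. By Chebyshev's inequality, an independent second sample has $P_n'\ell_V\ge P\ell_V/2$ with probability at least $1/2$.

In that case, apply Claim A.1 to the tests of the $2n$ examples. Some vector in $\mathcal V$ has $N_1$ ones on the first sample and $N_2>2N_1+u$ ones on the second. With $N=N_1+N_2$, this implies $N>u$ and $N_2-N_1>N/3$.

Now fix the $2n$ examples and $\mathcal V$, and randomly swap the two examples at each sample position. For a fixed vector, $N_2-N_1$ is a sum of at most $N$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-u/18}$. The original event therefore has probability at most $2e^{\Gamma-u/18}=\delta$. ∎

### A.2 Proof of Lemma 2.3

Let $H=\sum_{j\le k}1/j$. The $j$-th singular value of $\Delta$ is at most $b/\sqrt j$. Hence
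$$\Delta=\sum_{j\le k}\frac b{\sqrt j}\,u_jv_j^\top,$$
where $(u_j)$ and $(v_j)$ are orthogonal families of vectors of norm at most $1$, with zero vectors allowed.

*One copy.* Let $\mathcal K=\big((\mathbb R^{d''}\oplus\mathbb R^{d'})\otimes\mathbb R^k\big)\oplus\mathbb R$. The vector $\sum_j(2jH)^{-1/2}(u_j,v_j)\otimes e_j$ has norm at most $1$. Complete it to a unit vector $\omega$ using the last summand of $\mathcal K$.

Define $X:\mathbb R^{d'}\otimes\mathcal K\to\mathbb R^{d''}\otimes\mathcal K$ to vanish on that summand and to satisfy
$$X\big(h\otimes(u,v)\otimes e_j\big)=2Hb\sqrt j\ \,u\otimes(0,h)\otimes e_j .$$
This operator does not depend on $\Delta$. It is a weighted swap of tensor factors, so $\|X\|=2Hb\sqrt k$. Direct computation gives
$$(g^\top\otimes I)X(h\otimes\omega)=b\sqrt{2H}\sum_j\langle g,u_j\rangle\,(0,h)\otimes e_j,$$
$$(h^\top\otimes I)X^\top(g\otimes\omega)=b\sqrt{2H}\sum_j\langle h,v_j\rangle\,(g,0)\otimes e_j .$$
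Both vectors have inner product $g^\top\Delta h$ with $\omega$. By Bessel's inequality, both have norm at most $b\sqrt{2H}\|g\|\|h\|$.

Put $Y=X-\Delta\otimes I$, so that $\|Y\|\le3Hb\sqrt k$. Replacing $X$ by $Y$ in the two displays projects them onto $\omega^\perp$.

*Averaging.* Let $\mathcal H=\mathcal K^{\otimes N}$, $\Psi=\omega^{\otimes N}$ and $\hat\Delta=\frac1N\sum_cX_c$, where $X_c$ acts on the vector factor and on copy $c$. Then $E=\frac1N\sum_cY_c$.

Let $\Pi_c$ project copy $c$ onto $\omega^\perp$. Let $\mathcal H_j$ be the sum of the eigenspaces of $\sum_c\Pi_c$ with eigenvalue at most $j$. Each $Y_c$ and its transpose touch only one copy, which proves (a).

In (c), the contributions of different copies are orthogonal. Both norms are therefore at most $b\sqrt{2H/N}\,\|g\|\|h\|$.

For (b), take unit vectors $z,z'$ of level $2m$. Since $(I-\Pi_c)Y_c(I-\Pi_c)=0$,
$$|\langle z',Y_cz\rangle|\le\|Y\|\big(\|\Pi_cz'\|+\|\Pi_cz\|\big).$$
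Cauchy–Schwarz gives $\sum_c\|\Pi_cz\|\le\sqrt{2mN}$, and likewise for $z'$. Hence $\|E^\circ\|\le6Hb\sqrt{2mk/N}$.

Choose $N=\lceil2Hb^2/\sigma^2+72mH^2kb^2/\eta^2\rceil$. The dimension bound follows because $H$, $m$ and $\log\dim\mathcal K$ are all $\lesssim\log(2d)$. ∎

### A.3 Proof of Lemma 2.4

Write $Z=Z(\hat M)$ and $Y=(\hat M^\top\hat M)^m$. As $Z$ is positive semidefinite, $\mu\ge0$. The first agreement assumption gives
$$\mu^{2m}/3\le\langle\Psi,Z^{2m}\Psi\rangle\le d\,(\|M\|+\theta)^{2m}.$$
Since $(3d)^{1/(2m)}\le2$, the first inequality follows.

Let $\Pi=\mathbf 1[Z\le\mu]$, and let $z=\sum_je_j\otimes z_j$ be a unit vector with every $z_j$ in the range of $\Pi$. By Jensen's inequality and the triangle inequality,
$$\|\hat Mz\|^m\le\|Y^{1/2}z\|\le\sum_j\|Y^{1/2}(e_j\otimes z_j)\|\le\sum_j\langle z_j,Z^{2m}z_j\rangle^{1/2}\le\sqrt d\,\mu^m .$$
Thus $\|\hat M(I\otimes\Pi)\|\le2\mu$. For a top left singular vector $g$ of $M$, the second agreement assumption gives
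$$\frac{\|M\|}{\sqrt3}\le\|(I\otimes\Pi)(M^\top g\otimes\Psi)\|\le\|(I\otimes\Pi)\hat M^\top(g\otimes\Psi)\|+\theta\le2\mu+\theta .\qquad∎$$

## B Proofs for Smooth Network Generalization

We first fix all scales in advance. Let $b,\alpha,\beta,\eta\in(0,\infty)^r$, and let $\mathcal W$ be the set of networks $V$ with $\|V_i-A_i\|_F\le b_i$ for all $i$. Call a network *good* at $(x,y)$ if
$$\sum_i(\alpha_i\kappa_i+\beta_i\chi_i+\eta_i\tau_i)\le1 .\tag{B.1}$$
In particular, a good network has positive margin.

**Proposition B.1.** Let $R_*,\rho_*,\nu_*\ge1$ be upper bounds for $\|b/\alpha\|$, $\|b/\beta\|$ and $\|b/\eta\|$, respectively. With probability at least $1-\delta$, all $W\in\mathcal W$ satisfy
$$\operatorname{err}(W)\lesssim P_n(W\text{ is not good})+\frac{\Lambda\,(r+\mathcal C(R_*,\rho_*,\nu_*))+\log(2/\delta)}{n}.$$

We use the constants
$$C_0=26,\qquad C_1=64C_0^4,\qquad C_2=C_0(C_0+C_1+2),\qquad\varepsilon=C_2^{-2}.$$

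### B.1 Constructing the Test

**Encoding.** Let $k=\min\{d,\lceil R_*^2/\varepsilon^2\rceil\}$. For $V\in\mathcal W$, let $\bar V_i$ be $A_i$ plus a best rank-$k$ approximation of $V_i-A_i$, obtained by truncating its singular value decomposition. The error is $0$ if $k=d$, and at most $b_i/\sqrt k$ otherwise. Since $b_i\le R_*\alpha_i$,
$$\|V_i-\bar V_i\|\le\varepsilon\alpha_i .\tag{B.2}$$
Define
$$\sigma_i=\begin{cases}\alpha_i/\rho_*&\text{if }R_*\rho_*\le\sqrt d,\\ \min\{\alpha_i,\ d^{-1/4}\sqrt{\alpha_i\beta_i}\}&\text{otherwise.}\end{cases}\tag{B.3}$$
In the first case, $\|b/\sigma\|^2\le R_*^2\rho_*^2$. In the second, Cauchy–Schwarz gives $\|b/\sigma\|^2\le R_*^2+R_*\rho_*\sqrt d$.

Apply Lemma 2.3 to layer $i$ with parameters $b_i,\varepsilon\sigma_i,\varepsilon\eta_i,k$, and call its space *register* $i$. Let $\mathcal H$ be the tensor product of the registers. Its dimension $D$ satisfies
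$$r\le\log D\lesssim\big(r+\mathcal C(R_*,\rho_*,\nu_*)\big)\log^4(2d).\tag{B.4}$$
Let $\Psi_V$ be the product of the vectors encoding the matrices $\bar V_i-A_i$. Put $\hat W_i=A_i\otimes I+\hat\Delta_i$, acting as the identity on the other registers. These operators do not depend on $V$.

**Tangent networks.** Fix an input $x$. Given expansion points $c_1,\dots,c_{l-1}$, let
$$D_j=\operatorname{diag}\phi'(c_j),\qquad T_j(z)=\phi(c_j)+D_j(z-c_j).$$
Up to layer $2l-1$, define
$$\bar\xi_0(V)=x,\qquad\bar\xi_{2i-1}(V)=\bar V_i\,\bar\xi_{2i-2}(V),\qquad\bar\xi_{2j}(V)=T_j(\bar\xi_{2j-1}(V)).$$
Let $\bar J_{v,u}(V)$ be the Jacobian from layer $u$ to layer $v$ of this affine network. It is a product of factors $\bar V_i$ and $D_j$.

The same recursion defines operators $\hat\xi_v$ on $\mathcal H$, with values in the layer-$v$ space tensored with $\mathcal H$:
$$\hat\xi_0=x\otimes I,\qquad\hat\xi_{2i-1}=\hat W_i\hat\xi_{2i-2},\qquad\hat\xi_{2j}=T_j(0)\otimes I+(D_j\otimes I)\hat\xi_{2j-1}.$$
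Let $\hat J_{v,u}$ be the corresponding product of factors $\hat W_i$ and $D_j\otimes I$.

**The test for $(x,y)$.** For $l=1,\dots,r$, perform the following round.

1. Query $Z(\hat J_{v,u})$ for $0\le u<v\le2l-1$, and $Z(\hat\xi_{2j})$ for $1\le j<l$. The latter is the case $d'=1$ of the definition of $Z$.
2. For each coordinate vector $e$, query $(G+G^\top)/2$, where $G=(e^\top\otimes I)\hat\xi_{2l-1}$.
3. Say that $V\in\mathcal W$ *survives round $l$* if all replies so far are $\Psi_V$-medians. If no network survives, output $1$. Otherwise select a survivor $V'$ by a fixed rule and set $c_l=\bar\xi_{2l-1}(V')$.

After round $r$, output $0$ if some survivor is good at $(x,y)$, and $1$ otherwise.

**Lemma B.2.** If a network that is good at $(x,y)$ survives all rounds, then every network that survives all rounds classifies $(x,y)$ correctly.

*Proof of Proposition B.1.* In a $\Psi_V$-valid run, $V$ survives all rounds. The output is therefore $0$ if $V$ is good. By Lemma B.2, it is $1$ if $V$ errs. Apply Lemma 2.2 with $\ell_V$ the classification loss, $\bar\ell_V$ the indicator that $V$ is not good, and $T\lesssim r^3+rd$. By (B.4), the proposition is trivial if $\log D>n$. Otherwise $r\le n$ and $\log(2nT\log2D)\lesssim\log(2nd)$, which gives the result. ∎

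### B.2 Proof of Lemma B.2

Let $W$ be the good survivor. In this proof, $K_{v,u}$, $s_l$, $Q_j$ and $\gamma$ always refer to $W$ at $(x,y)$. For $a\in[0,\infty)^r$, define
$$p_v(a)=\sum_{2i-1\le v}a_is_{i-1}K_{v,2i-1},\qquad\pi_l=p_{2l-1}(\alpha+\beta).$$
The definition of $Q_j$ gives
$$K_{v,j}K_{j-1,u}\le Q_jK_{v,u}\qquad(u<j\le v).\tag{B.5}$$
Condition (B.1) gives
$$p_L(\alpha)\le\gamma,\quad p_{2l}(\alpha+\eta)\le s_l,\quad\sum_i(\alpha_i+\eta_i)Q_{2i-1}\le1,\quad\kappa'_\phi\sum_{l<r}\pi_lQ_{2l}\le1 .\tag{B.6}$$
For the last inequality, note that its left side equals $\sum_i(\alpha_i+\beta_i)\chi_i$. By (B.5), $K_{v,2l}\,p_{2l-1}(\alpha)\le Q_{2l}\,p_v(\alpha)$, and so
$$\kappa'_\phi\sum_{2\le 2l\le v}K_{v,2l}\,p_{2l-1}(\alpha)\,\pi_l\le p_v(\alpha).\tag{B.7}$$
Finally, (B.3) gives $\sigma\le\alpha$ and
$$\min\{p_v(\sigma)p_v(b),\ \sqrt d\,p_v(\sigma)^2\}\le p_v(\alpha)p_v(\beta).\tag{B.8}$$
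In the first case of (B.3) this follows from $b\le\rho_*\beta$, and in the second from Cauchy–Schwarz.

Call $V$ *$C$-tame up to $w$* if
$$\|\bar J_{v,u}(V)\|\le CK_{v,u}\quad(u\le v\le w),\qquad\|\bar\xi_{2j}(V)\|\le Cs_j\quad(2j<w).$$
We prove the following statements by induction on $l$.

- **(I$_l$)** $W$ is $2$-tame up to $2l-1$.
- **(II$_l$)** Every survivor $V$ of round $l$ is $C_0$-tame up to $2l-1$, and $z=\bar\xi_{2l-1}(V)-c_l$ satisfies
$$\|z\|_\infty\le C_1\varepsilon\,p_{2l-1}(\alpha),\qquad\|z\|_4^2\le C_1\varepsilon\,p_{2l-1}(\alpha)\,\pi_l .\tag{B.9}$$

Statement (I$_1$) follows from (B.2), because $\alpha_1\le1/Q_1\le K_{1,0}$. Steps 1 and 2 derive (II$_l$) from (I$_l$). Steps 3 and 4 then give (I$_{l+1}$).

**Step 1: all survivors are tame.** For a survivor $V$ of round $l$, put $E_i=\hat W_i-\bar V_i\otimes I$, and let $E_i^\circ$ be its compression from Lemma 2.3(b). Define $J^\circ$ and $\xi^\circ$ like $\hat J$ and $\hat\xi$, using $\bar V_i\otimes I+E_i^\circ$ in place of $\hat W_i$.

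Each $\hat J_{v,u}$, each $\hat\xi_v$, and each of their transposes is a sum of products containing any given $E_i$ or $E_i^\top$ at most once. By Lemma 2.3(a), up to $2m$ such operators applied to a vector $h\otimes\Psi_V$ keep every register within level $2m$. The compressions have no effect on these computations. Thus the agreement assumptions of Lemma 2.4 hold.

We show by induction on $v-u$, for all survivors simultaneously, that
$$\|J^\circ_{v,u}-\bar J_{v,u}\otimes I\|\le K_{v,u},\qquad\|\bar J_{v,u}\|\le C_0K_{v,u}.\tag{B.10}$$
This is trivial for $u=v$. Otherwise,
$$J^\circ_{v,u}-\bar J_{v,u}\otimes I=\sum_{u<2i-1\le v}(\bar J_{v,2i-1}\otimes I)\,E_i^\circ\,J^\circ_{2i-2,u}.$$
The outer factors span shorter intervals. By (B.5) and (B.6), the sum has norm at most
$$2C_0^2\varepsilon\sum_i\eta_iQ_{2i-1}K_{v,u}\le K_{v,u}.$$
Let $\mu$ be the reply to $Z(\hat J_{v,u})$. Lemma 2.4 applied to $W$, together with (I$_l$), gives $\mu\le6K_{v,u}$. Applied to $V$, it then gives $\|\bar J_{v,u}(V)\|\le26K_{v,u}$. This proves (B.10).

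The same argument, by induction on $j<l$, proves
$$\|\xi^\circ_{2j}-\bar\xi_{2j}\otimes I\|\le s_j,\qquad\|\bar\xi_{2j}\|\le C_0s_j .\tag{B.11}$$
Indeed, the difference is $\sum_{i\le j}(\bar J_{2j,2i-1}\otimes I)E_i^\circ\xi^\circ_{2i-2}$, which has norm at most $2C_0^2\varepsilon p_{2j}(\eta)\le s_j$. Lemma 2.4 then bounds the reply to $Z(\hat\xi_{2j})$ by $6s_j$, and $\|\bar\xi_{2j}(V)\|$ by $26s_j$.

**Step 2: survivors have close preactivations.** Let $v=2l-1$. Telescoping in the two possible orders gives
$$\hat\xi_v-\bar\xi_v\otimes I=\sum_{i\le l}(\bar J_{v,2i-1}\otimes I)E_i\hat\xi_{2i-2}=\sum_{i\le l}\hat J_{v,2i-1}E_i(\bar\xi_{2i-2}\otimes I).\tag{B.12}$$
Fix a coordinate vector $e$. By Step 1, the vectors $\hat\xi_{2i-2}\Psi_V$ and $\hat J_{v,2i-1}^\top(e\otimes\Psi_V)$ have norms at most $2C_0s_{i-1}$ and $2C_0K_{v,2i-1}$, respectively.

In both vectors, register $i$ is untouched and still holds its encoding vector as a tensor factor. Lemma 2.3(c) bounds the norm of a linear map of $h$ for fixed $g$, and of $g$ for fixed $h$. These bounds persist after tensoring with the identity on the other registers.

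Let $G=(e^\top\otimes I)\hat\xi_v$ and $o=e^\top\bar\xi_v(V)$. The first expansion in (B.12) bounds $(G-o)\Psi_V$, and the transpose of the second bounds $(G^\top-o)\Psi_V$:
$$\|(G-o)\Psi_V\|,\ \ \|(G^\top-o)\Psi_V\|\ \le\ 2C_0^2\varepsilon\,p_v(\sigma).$$
By Chebyshev's inequality, every $\Psi_V$-median of $(G+G^\top)/2$ is within $\sqrt3$ times this amount of $o$. Any two survivors $V,V'$ share the reply. Hence $z=\bar\xi_v(V)-\bar\xi_v(V')$ satisfies
$$\|z\|_\infty\le8C_0^2\varepsilon\,p_v(\sigma).$$
Also $z=\sum_{i\le l}\bar J_{v,2i-1}(V)(\bar V_i-\bar V_i')\bar\xi_{2i-2}(V')$ and $\|\bar V_i-\bar V_i'\|\le2b_i$. Therefore $\|z\|\le2C_0^2p_v(b)$.

Take $V'$ to be the survivor defining $c_l$. Since $\|z\|_4^2\le\min\{\|z\|_\infty\|z\|,\sqrt d\|z\|_\infty^2\}$, inequality (B.8) yields (B.9). This proves (II$_l$).

**Step 3: a tame network follows its tangent network.** Suppose $V$ is $C_0$-tame up to $w$ and satisfies (B.9) at every index $j$ with $2\le 2j\le w$. We claim that
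$$\theta_v:=\|\xi_v(V)-\bar\xi_v(V)\|\le C_2\varepsilon\,p_v(\alpha)\qquad(v\le w).\tag{B.13}$$
Induct on $v$, starting from $\theta_0=0$. We have $\xi_v(V)-\bar\xi_v(V)=\sum_{j=1}^v\bar J_{v,j}(V)\,g_j$, where
$$g_{2i-1}=(V_i-\bar V_i)\,\xi_{2i-2}(V),\qquad g_{2j}=\phi(\xi_{2j-1}(V))-T_j(\xi_{2j-1}(V)).$$
By (B.2), (B.6) and the induction hypothesis,
$$\|g_{2i-1}\|\le\varepsilon\alpha_i(C_0s_{i-1}+\theta_{2i-2})\le(C_0+1)\varepsilon\alpha_is_{i-1}.$$
Taylor's theorem in each coordinate, (B.9), and $C_2^2\varepsilon=1$ give
$$\|g_{2j}\|\le\tfrac12\kappa'_\phi\|\xi_{2j-1}(V)-c_j\|_4^2\le\kappa'_\phi\big(\|\bar\xi_{2j-1}(V)-c_j\|_4^2+\theta_{2j-1}^2\big)\le(C_1+1)\varepsilon\kappa'_\phi\,p_{2j-1}(\alpha)\pi_j .$$
Summing and using (B.7), we obtain $\theta_v\le C_0(C_0+C_1+2)\varepsilon p_v(\alpha)$, which is (B.13).

**Step 4: the good network remains tame.** Let $l<r$, and assume (I$_l$) and (II$_1$), …, (II$_l$). Apply Step 3 to $W$ with $w=2l-1$. Together with (B.9), it gives
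$$\|D_j-\operatorname{diag}\phi'(\xi_{2j-1}(W))\|\le(C_1+C_2)\varepsilon\kappa'_\phi\pi_j\qquad(j\le l).$$
Let $f_j$ be the operator norm distance between the derivatives of layer $j$ in $W$ and in its tangent network. By the last display, (B.2) and (B.6),
$$\sum_{j\le2l+1}f_jQ_j\le(1+C_1+C_2)\varepsilon\le\tfrac12 .$$
Telescoping, induction on $v-u$, and (B.5) now give, for $v\le2l+1$,
$$\|\bar J_{v,u}(W)\|\le K_{v,u}+\sum_{u<j\le v}K_{v,j}\,f_j\cdot2K_{j-1,u}\le2K_{v,u}.$$
In particular, $W$ is $2$-tame up to $2l$. Step 3 with $w=2l$ and (B.6) then give $\|\bar\xi_{2l}(W)\|\le2s_l$. This proves (I$_{l+1}$) and completes the induction.

Finally, let $V$ survive all rounds. By (II$_r$), Step 3 and (B.6),
$$\|\xi_L(V)-c_r\|_\infty\le(C_1+C_2)\varepsilon\gamma\le\gamma/8 .$$
The same holds for $W$. Their outputs therefore differ by at most $\gamma/4$ in each coordinate, so $V$ has margin at least $\gamma/2>0$. ∎

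### B.3 Proof of Theorem 3.1

Consider the grid of parameters in which $b_i'=2^{j_i}/(nd)$ for integers $j_i\ge0$, and each of $\alpha_i/b_i'$, $\beta_i/b_i'$, $\eta_i/b_i'$ is a power of two in $[1/(16n),n]$. Let $N_0\lesssim\log(2n)$ be the number of such powers.

Apply Proposition B.1 at every grid point, with the smallest admissible $R_*,\rho_*,\nu_*$ and failure probability $\delta N_0^{-3r}\prod_i2^{-j_i-1}$. These probabilities sum to $\delta$. We work on the event that all the resulting bounds hold.

Fix $W,q,t$. We may assume $r\le n$ and $R/t\le\sqrt n$, since otherwise the theorem is trivial. For $f\in\{\kappa,\chi,\tau\}$, define
$$a_i(f)=\min\Big\{nb_i,\ \frac t3\,b_i^{2/3}\,\|f_i\|_{L_q(P_n)}^{-1/3}\,[f]_q^{-2/3}\Big\},$$
where the second entry is $+\infty$ if $f_i$ vanishes on the sample. Then
$$\sum_ia_i(f)\|f_i\|_{L_q(P_n)}\le\frac t3,\qquad\|b/a(f)\|\le\frac{3[f]_q}{t}+1\le4\sqrt n .$$
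Round $b_i$ up to a grid value $b_i'\le2b_i$. Round $a(\kappa),a(\chi),a(\tau)$ down to grid values $\alpha,\beta,\eta$. The ratios $b_i/a_i(f)$ grow by a factor of at most $4$.

By Minkowski's inequality, the left side of (B.1) has $L_q(P_n)$ norm at most $t$. Markov's inequality gives $P_n(W\text{ is not good})\le t^q$.

Moreover, $R_*\lesssim1+R/t$, $\rho_*\lesssim1+\rho/t$ and $\nu_*\lesssim1+\nu/t$. It follows that
$$\mathcal C(R_*,\rho_*,\nu_*)\lesssim1+\mathcal C(R/t,\rho/t,\nu/t).$$
To check this, note that everything is bounded if $R/t\le1$, because $\rho,\nu\le R$. If $R/t>1$ but $\rho/t\le1$ or $\nu/t\le1$, the corresponding term is $\lesssim R^2/t^2$. In the remaining cases, the term changes by a constant factor.

The logarithm of the inverse failure probability at this grid point is $\lesssim n\zeta$. Proposition B.1 now gives the theorem. ∎

## C Proof of the Lower Bound

As in [10], the trained weights store the labels and the reference matrix selects one of them. We store the labels in a Reed–Muller code and use its standard decoding along lines [17], which one smooth activation layer can perform.

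**Parameters.** Put
$$G=\min\{\sqrt d,R_0\rho_0\},\qquad J_0=R_0\rho_0/G,\qquad J=\lceil J_0/2\rceil,\qquad S=\rho_0/\sqrt{J_0}.$$
Then $M_0=J_0G^2$. The assumptions give $1\le J_0\le d$, $1\le S^2\le G$ and $G\ge M_0^{1/4}$.

Let $h$ be the largest integer for which $w=2^h$ and $N=w^h$ satisfy $w^2\sqrt N\le G$. Then $N=G^{2-o(1)}$. For large $M_0$, we have $4\mid w$ and $\theta:=S/\sqrt N\le1$.

**The code.** The homogeneous polynomials of degree $w-1$ on $\mathbb F_w^h$ form a space of functions of dimension
$$\binom{w+h-2}{h-1}\ge(w/h)^{h-1}=N^{1-o(1)}.$$
Choose a set $\mathcal I\subseteq\mathbb F_w^h\setminus\{0\}$ of this size on which their values can be prescribed freely. For such a polynomial $f$, define the codeword $c(u)=(-1)^{\operatorname{Tr}f(u)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Every sign pattern on $\mathcal I$ extends to a codeword.

The sum $\sum_{a\in\mathbb F_w}a^j$ is $0$ for $0\le j<w-1$ and $1$ for $j=w-1$. Hence $\sum_af(u+av)=f(v)$, and $\prod_ac(u+av)=c(v)$.

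Define the line average $(\Pi_vc)(u)=\frac1w\sum_ac(u+av)$. If the line contains $j$ minus signs, this equals $1-2j/w$. Since $4\mid w$,
$$\cos\Big(\frac{\pi w}2(\Pi_vc)(u)\Big)=(-1)^j=c(v)\qquad\text{for every }u.\tag{C.1}$$
The operator $\Pi_v$ averages over an additive subgroup. Thus $\Pi_v=U\operatorname{diag}(g_v)U$, where $U$ is the symmetric orthogonal Walsh–Hadamard matrix and $g_v\in\{0,1\}^N$.

**The activation.** Let $\omega=\pi w/(2\theta)\ge1$. Set
$$\phi(z)=\omega^{-2}\cos(\omega z)\ \text{ on }[-1,1],\qquad\phi(z)=z\ \text{ on }[9,11],$$
$$\phi(100S+z)=z\ \text{ and }\ \phi(200S+z)=0\qquad\text{for }|z|\le S.$$
Join these pieces by cubic Hermite interpolation and extend linearly at the ends. Each gap has length at least $8$, endpoint slopes of size at most $1$, and endpoint values bounded by a constant times its length. Hence $\kappa'_\phi\lesssim1$.

**The network.** The inputs are $x_{v,j}=(e_v,e_j,0)\in\mathbb R^{\mathcal I}\oplus\mathbb R^J\oplus\mathbb R$. There are $J|\mathcal I|\ge M_0^{1-o(1)}$ of them. Given a labeling by signs, choose codewords $c_1,\dots,c_J$ such that $c_j(v)$ is the label of $x_{v,j}$.

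Both hidden layers have $N$ main units and one auxiliary unit. All dimensions are at most $d$ for large $M_0$. The auxiliary unit keeps the denominators in $Q_j$ and $\tau_i$ from being small.

- In $A_1$, column $v$ has main entries $200S-100S\,g_v(u)$ and auxiliary entry $10$. The next $J$ columns vanish. The last column has auxiliary entry $\Gamma$ and no other nonzero entry.
- The matrix $W_1$ adds $\theta Uc_j$ to the main part of the $j$-th vanishing column. Thus $\|W_1-A_1\|_F=S\sqrt J$.
- We fix $\Gamma\ge1$ larger than the norm of $W_1$ without its last column, for all labelings.
- We take $W_2=A_2=\operatorname{diag}(U,1)$. The two rows of $W_3=A_3$ are $(\pm N^{-1/2}\mathbf 1^\top,1)$.

Every entry of $\theta Uc_j$ has size at most $S$. On input $x_{v,j}$, the main part of the first hidden layer is therefore $\theta\operatorname{diag}(g_v)Uc_j$. The next main preactivation is $\theta\Pi_vc_j\in[-1,1]^N$. By (C.1), every main unit of the second hidden layer equals $\omega^{-2}c_j(v)$.

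Both auxiliary units equal $10$. The outputs are thus $10\pm\sqrt N\omega^{-2}c_j(v)$, and the labeling is realized with margin
$$\gamma=\frac{2\sqrt N}{\omega^2}=\frac{8S^2}{\pi^2w^2\sqrt N}\gtrsim\frac{S^2}{G}.$$

**The data-dependent quantities.** At these inputs, all activation derivatives have size at most $1$, and those of the auxiliary units equal $1$. Also $\|W_1\|\le2\Gamma$, $\|W_2\|=1$ and $\|W_3\|=\sqrt2$. Using the auxiliary path for the lower bounds, we get
$$1\le K_{v,u}\le\sqrt2\quad(1\le u\le v),\qquad\Gamma\le K_{v,0}\le2\sqrt2\,\Gamma\quad(v\ge1).$$
In every ratio defining $Q_j$, a factor $\Gamma$ in the numerator is matched by one in the denominator. Hence $Q_j\lesssim1$.

The layer norms satisfy $s_0=\sqrt2$, $10\le s_1\le10+S$ and $10\le s_2\le10+\gamma$. Consequently,
$$\chi_1+\tau_1\lesssim1,\qquad\chi_2+\tau_2\lesssim S,\qquad\chi_3+\tau_3\lesssim1,$$
$$\lambda_1\lesssim1/\gamma,\qquad\lambda_2\lesssim S/\gamma,\qquad\lambda_3\lesssim1+1/\gamma .$$
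Since $b_1\le2S\sqrt J$ and $b_2,b_3\le1$, we conclude that
$$\rho+\nu\lesssim S\sqrt J\le\rho_0,\qquad R\lesssim\sqrt{J_0}\,(S+G/S)=\rho_0+R_0\le2R_0 .$$
This proves Theorem 4.1. ∎
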